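# EDGEWORTH EXPANSIONS OF ARBITRARY ORDER FOR THE KERNEL DENSITY ESTIMATOR OF A LINEAR PROCESS UNDER SHORT-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t=\sum_{l\ge0}a_lZ_{t-l}$ have i.i.d. innovations. We prove an Edgeworth expansion with any number $q\ge2$ of cumulants, uniform over convex sets, for the kernel density estimator at finitely many points of positive density. It suffices that $Z_0$ has a Lipschitz density, $E|Z_0|^q<\infty$ and $\sum|a_l|<\infty$. Higher orders need neither faster decay of the coefficients nor more smoothness. For $q\ge3$ the kernel is assumed to have all moments and to satisfy Cramér's condition. Whenever $b_n\to0$ and $nb_n\to\infty$, the error is
$$O\big((nb_n)^{-(q-1)/2}+b_n^{q-1-\gamma}(nb_n)^{-(q-2)/2}+b_n^B\big)$$
for all $\gamma,B>0$. The last term can be dropped if $b_n=O(n^{-c})$ for some $c>0$. We work under a more general moment condition, for which the middle term is optimal up to an arbitrarily small power of $n$.

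**1. Introduction.** Suppose that the linear process
$$X_t=\sum_{l=0}^\infty a_lZ_{t-l},\qquad a_0=1,$$
is observed at $t=1,\dots,n$, where the $Z_t$ are independent copies of a variable $Z$. Its marginal density $f$ is estimated by
$$f_n(x)=\frac1{nb}\sum_{t=1}^nK\Big(\frac{x-X_t}{b}\Big).$$
Throughout, $K$ is a bounded probability density, $b=b_n\to0$ and $N:=nb\to\infty$.

Asymptotic normality of $f_n$ goes back to Chanda [2]. Hallin and Tran [9] obtained it at several points for $|a_l|=O(l^{-a})$, $a>4$, under a restriction on $b$. Theorem 2.1 of the note [15] removes that restriction and covers $a>2$. It assumes that $EZ^2<\infty$, that $K$ is Lipschitz in $L^1$, and that $\int|u\phi(u)|\,du<\infty$, where $\phi$ is the characteristic function of $Z$. Wu and Mielniczuk [14] reached $\sum|a_l|<\infty$ for innovations with finite variance and a Lipschitz density.

Less is known about the error in these limit theorems. El Machkouri [3] gave a bound of Berry–Esseen type which, for square integrable innovations, requires $\sum l^a|a_l|<\infty$ with $a>4$. For independent data, Edgeworth expansions of $f_n$ are due to Hall [7]. The general expansions for dependent sums assume exponential decay of dependence (Götze and Hipp [6]) or sufficiently fast polynomial decay (Lahiri [13]). Jirak's Berry–Esseen theorem [10] also assumes a polynomial rate. For general causal processes with summable dependence coefficients, even the Berry–Esseen rate can fail [11, Proposition 3.2].

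We show that, for the kernel estimator of a linear process, summability suffices at every order, given enough moments and the conditions on $Z$ and $K$ listed below. The lowest order of our theorem contains the limit theorem of [15] and the short-range limit theorem of [14]. To our knowledge the expansions of arbitrary order are new.

The proof approximates the conditional characteristic function by a truncated cluster expansion and follows the error one innovation at a time. The full expansion need not converge. Cluster expansions are classical (see [12]). Recursions for conditional cumulants along a filtration appear in Friz, Gatheral and Radoičić [4]. Smoothing by many innovations in the Fourier domain is used by Giraitis, Koul and Surgailis [5].

**2. Assumptions and the statement of the main result.** Put
$$\psi(z)=\sum_{l\ge0}\min(1,|a_lz|),$$
and fix an integer $q\ge2$.

(B.1) For some $\beta\in(0,1]$, $E|Z|^\beta<\infty$ and $\int|u|^\beta|\phi(u)|\,du<\infty$.

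(B.2) $E\psi(Z)^q<\infty$.

(B.3) $\int|v|^kK(v)\,dv<\infty$ for all $k$, and for some $v_0>0$,
$$\liminf_{|\lambda|\to\infty}\int_{-v_0}^{v_0}\big(1-\cos\lambda K(v)\big)\,dv>0.$$

Corollary 3.7 gives simple sufficient conditions for (B.1) and (B.2). The second part of (B.3) is Cramér's condition. By the Riemann–Lebesgue lemma it holds if $K$ has a continuous non-zero derivative on some interval. Thus the Gaussian, triangular and Epanechnikov kernels satisfy (B.3).

For distinct points $x_1,\dots,x_d$ let
$$T_n=\sqrt N\,\big(f_n(x_\nu)-Ef_n(x_\nu)\big)_{\nu\le d},\qquad \Sigma_n=\operatorname{Cov}T_n,\qquad \Sigma=\operatorname{diag}\Big(f(x_\nu)\int K^2\Big).$$
Let $\kappa_k(\theta)$ be the $k$-th cumulant of $\theta\cdot T_n$. Expand
$$\exp\Big(-\tfrac12\kappa_2(\theta)+\sum_{k=3}^qz^{k-2}\,\frac{\mathrm i^k\kappa_k(\theta)}{k!}\Big)$$
in powers of $z$, keep the terms up to $z^{q-2}$, and put $z=1$. The result is the Fourier transform of the *Edgeworth measure* $Q_{n,q}$. In particular $Q_{n,2}=\mathcal N(0,\Sigma_n)$. Define
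$$\rho_{n,q}=\sup\big\{|P(T_n\in A)-Q_{n,q}(A)|:\ A\subset\mathbb R^d\text{ convex and Borel}\big\}.$$

**THEOREM 2.1.** *Assume* (B.1), (B.2) *and $f(x_\nu)>0$ for all $\nu$. If $q\ge3$, assume also* (B.3). *Then $\Sigma_n\to\Sigma$, we have $\kappa_k(\theta)=O(N^{1-k/2}|\theta|^k)$ for $2\le k\le q$, and for all $\gamma,B>0$,*
$$\rho_{n,q}=O\big(N^{-(q-1)/2}+b^{\,q-1-\gamma}N^{-(q-2)/2}+b^B\big).\tag{2.1}$$
*In particular, $\rho_{n,q}=o(N^{-(q-2)/2})$ if $b=O(n^{-c})$ for some $c>0$.*

Proposition 3.8 shows that the exponent in (B.2) cannot be lowered, and that the middle term of (2.1) cannot be reduced by a fixed power of $n$. We do not know whether $b^B$ can be omitted when $b$ decreases more slowly than every power of $n$.

**3. Some auxiliary results.** Below, $n$ is large, $a_l=0$ for $l<0$, $\mathcal F_s=\sigma(Z_j:j\le s)$, and $\kappa(\cdot)$ denotes a joint cumulant. The positive constants $C,c$ may change from line to line.

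By (B.2), the series for $X_t$ converges absolutely a.s., $\sum|a_l|<\infty$, and $\psi(z)\le C|z|$. By (B.1), $Z$ has a bounded $\beta$-Hölder density $p$, so $f$ is bounded and $\beta$-Hölder too.

Any $\beta$-Hölder density $p_0$ with a finite $\beta$-th moment satisfies
$$\|p_0(\cdot+y)-p_0\|_1\le C\inf_{V\ge2}\big(V|y|^\beta+V^{-\beta}\big)\le C|y|^{c_0},\qquad |y|\le1,\tag{3.1}$$
where $c_0=\beta^2/(1+\beta)$. Taking $y=\pi/u$ shows that its characteristic function is at most $C(1+|u|)^{-c_0}$ in modulus.

We distinguish the *rational case*, in which $\sum a_lz^l$ is a rational function, from the *irrational case*. Let $\vartheta=\beta/5$ in the first case and $\vartheta=1$ in the second. For a number $y$ and a vector $r$ put
$$\langle y\rangle=\min(1,|y|)^\vartheta,\qquad \langle r\rangle=\sum_t\langle r_t\rangle,\qquad \psi_*(z)=\sum_l\langle a_lz\rangle.$$
In the irrational case $\psi_*=\psi$. In the rational case the $a_l$ decrease exponentially, so $\psi_*(z)\le C\log(2+|z|)$ and $\psi_*(Z)$ has all moments.

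**LEMMA 3.1.** *In the irrational case, for all $k_0,M_1\in\mathbb N$ there is $D\in\mathbb N$ with the following property. If $u:\mathbb Z\to\mathbb R$ has at most $k_0$ non-zero values and $|u_{t_0}|=\|u\|_\infty$, then at least $M_1$ integers $s\in(t_0-D,t_0]$ satisfy*
$$\Big|\sum_tu_ta_{t-s}\Big|\ge\|u\|_\infty/D.$$

*Proof.* Otherwise, for each $D$ there is a counterexample $u^D$ with $t_0=0$ and $u^D_0=\|u^D\|_\infty=1$. A subsequence converges pointwise to some $u$ with $u_0=1$ and at most $k_0$ non-zero values. Since $a_l\to0$ and $\|u^D\|_1\le k_0$, the sums $\sum_tu^D_ta_{t-s}$ converge along it to $\sum_tu_ta_{t-s}$ for every $s$. The limit is therefore non-zero for fewer than $M_1$ values $s\le0$. Hence $(a_l)$ eventually satisfies a non-trivial linear recurrence with constant coefficients, and $\sum a_lz^l$ is rational. ∎

We shall later condition on the large innovations, so we need a slightly wider model. Fix integers $m\ge2$ and $M\ge0$. In the irrational case take $D$ from Lemma 3.1 with
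$$k_0=m(M+1),\qquad M_1=M+m+\lceil(2m+k_0)/c_0\rceil.$$
Let $\chi(z)=\min(1,(2-|z|)_+)$. A *scheme* consists of:

- a finite set $F\subset\mathbb Z$ with at most $M$ points among any $D$ consecutive integers;
- a variable $\xi$ with density proportional to $\chi(z/V)p(z)$, where $1\le V\le\infty$ and $P(|Z|\le V)\ge1/2$;
- independent variables $W_s$, equal to $0$ for $s\in F$ and distributed as $\xi$ otherwise.

In the rational case we take $D=1$ and allow only $F=\emptyset$, $V=\infty$.

The density of $\xi$ is at most $2p$ and is $\beta$-Hölder uniformly in $V$, so (3.1) applies to it uniformly. Put $\Theta_k=\|1+\psi_*(\xi)\|_k$ and assume $\Theta_m<\infty$. In Lemmas 3.2–3.4 the constants depend only on $m$, $M$, $(a_l)$ and the law of $Z$. The function $h:\mathbb R\to\mathbb C$ is bounded and integrable, and $\epsilon=\|h\|_1$.

**LEMMA 3.2.** *There are weights $w(\Gamma)\ge0$, defined for $\Gamma\subset\mathbb Z$ with $1\le|\Gamma|\le m$, such that*
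$$\sup_j\sum_{\Gamma\ni j,\ |\Gamma|=k}w(\Gamma)\le C\Theta_k^{2k-2}\tag{3.2}$$
*and the following holds. Let $-\infty\le s\le\min\Gamma-D$. Let $S_j\subset[j,j+D)$, $j\in\Gamma$, be disjoint non-empty sets of at most $M+1$ integers, with union $S$. For $r\in\mathbb R^S$ put*
$$\varkappa(r)=\kappa\Big(\prod_{t\in S_j}h\Big(r_t+\sum_{\sigma>s}a_{t-\sigma}W_\sigma\Big):j\in\Gamma\Big).$$
*Then*
$$|\varkappa(r)|\le w(\Gamma)\epsilon^{|S|},\qquad |\varkappa(r)-\varkappa(r')|\le w(\Gamma)\epsilon^{|S|}\langle r-r'\rangle.$$

*Proof.* Let $k=|\Gamma|$. Writing the cumulant in terms of moments gives $\varkappa(r)=\int\prod_th(r_t+y_t)\,\mu(dy)$. Here $\mu$ is a finite signed measure on $\mathbb R^S$ with
$$\hat\mu(u)=\kappa\Big(\prod_{\sigma>s}Y_{j,\sigma}:j\in\Gamma\Big),\qquad Y_{j,\sigma}=\exp\Big(\mathrm iW_\sigma\sum_{t\in S_j}u_ta_{t-\sigma}\Big).$$
It suffices to prove
$$\int(1+\|u\|_\infty)^\vartheta|\hat\mu(u)|\,du\le w(\Gamma).\tag{3.3}$$
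Indeed, $\mu$ then has a density bounded by $w(\Gamma)$, whose values at $y$ and $y'$ differ by at most $w(\Gamma)\langle y-y'\rangle$. By Fatou's lemma we may take $s$ finite.

*The irrational case.* Put $Y_{I,\sigma}=\prod_{j\in I}Y_{j,\sigma}$. For partitions $\pi\le\pi'$ of $\Gamma$, with $\pi$ the finer one, let
$$c_\sigma(\pi,\pi')=\prod_{I'\in\pi'}\kappa\big(Y_{I,\sigma}:I\in\pi,\ I\subset I'\big).$$
The moment–cumulant formula gives
$$\sum_{\pi':\,\pi\le\pi'\le\pi''}c_\sigma(\pi,\pi')=\prod_{I\in\pi''}EY_{I,\sigma}.$$
Apply this successively for $\sigma=\max S,\dots,s+1$. Independence and Möbius inversion in $\pi''$ then yield
$$\hat\mu(u)=\sum\ \prod_{\sigma=s+1}^{\max S}c_\sigma(\pi_{\sigma-1},\pi_\sigma).\tag{3.4}$$
The sum runs over all non-decreasing chains $(\pi_\sigma)$ from the partition into singletons to the partition $\{\Gamma\}$. Each chain has at most $k-1$ jumps.

A factor without a jump has modulus at most $1$. If also $\sigma\notin F$, its modulus is at most $C(1+|\sum_{t\in S}u_ta_{t-\sigma}|)^{-c_0}$, because some block carries at least a $k$-th part of this sum. Lemma 3.1 supplies $M_1$ indices in $(s,\max S]$. At most $M+m$ of them are jumps or lie in $F$. The product of the factors without a jump is therefore bounded by
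$$C(1+\|u\|_\infty)^{-2m-k_0}.\tag{3.5}$$

Next let $g_j(z)=\sum_{l=0}^{D-1}\min(1,|a_{j+l}z|)$. Then
$$\sum_{j\in\mathbb Z}g_j=D\psi,\qquad |Y_{I,\sigma}-1|\le2(1+\|u\|_\infty)\sum_{j\in I}g_{j-\sigma}(W_\sigma).$$
Suppose that blocks $I_1,\dots,I_l$, $l\ge2$, merge at $\sigma$. Subtracting $1$ from each argument does not change their cumulant. All the $g_j$ are non-decreasing in $|z|$, so Chebyshev's association inequality bounds a product of their moments by the joint moment. Hence
$$|\kappa(Y_{I_1,\sigma},\dots,Y_{I_l,\sigma})|\le C(1+\|u\|_\infty)^l\sum_eE\prod_{j\in e}g_{j-\sigma}(\xi),$$
where $e$ runs over the sets formed by choosing one point from each of $I_1,\dots,I_l$.

The sets $e$ chosen at all the mergers form a *hypertree* $\mathcal T$ on $\Gamma$, that is, a connected family with $\sum_e(|e|-1)=k-1$. In particular $\sum_e|e|\le2k-2$. These sets, together with their times, determine the chain. Since $|S|\le k_0$, formulas (3.4) and (3.5) give (3.3) with
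$$w(\Gamma)=C\sum_{\mathcal T}\prod_{e\in\mathcal T}\ \sum_{\sigma\in\mathbb Z}E\prod_{j\in e}g_{j-\sigma}(\xi).$$
Summing the factor of $e$ over the positions of all its points but one gives at most $E(D\psi(\xi))^{|e|}\le C\Theta_k^{|e|}$. Root the hypertree at the prescribed point and remove its terminal edges one by one. This proves (3.2).

*The rational case.* Now $S_j=\{j\}$. Write $\hat\mu$ as a sum over partitions $\pi$ of $\Gamma$. For $j\in I\in\pi$ put $\ell_{\pi,j}(u)=\sum_{t\in I}u_ta_{t-j}$. Keeping in each block $I$ only the factors with $\sigma\in I$, we get
$$|\hat\mu(u)|\le C\sum_\pi\prod_{j\in\Gamma}|\phi(\ell_{\pi,j}(u))|.$$
Each map $\ell_\pi$ is triangular with unit diagonal and bounded entries, so its inverse is bounded uniformly in $\Gamma$.

For $k\ge2$, cut $\Gamma$ at its largest gap $(t,t')$. Delete the innovations with $\sigma\le t$ from the variables with $j\ge t'$. The two groups become independent, so the cumulant becomes zero. The error made is at most $C\sum_{l\ge t'-t}E\min(1,\|u\|_\infty|a_lZ|)$. Thus
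$$|\hat\mu(u)|\le C(1+\|u\|_\infty)e^{-c\operatorname{diam}\Gamma},$$
and this is trivial for $k=1$.

Take the geometric mean of the two bounds with weights $1-\vartheta$ and $\vartheta$. The integral in (3.3) is then at most
$$Ce^{-c\operatorname{diam}\Gamma}\Big(\int(1+|v|)^{2\vartheta}|\phi(v)|^{1-\vartheta}dv\Big)^k.$$
The last integral is finite by (B.1) and Hölder's inequality, since $\beta(1-\vartheta)/\vartheta\ge4$. So we may take $w(\Gamma)=Ce^{-c\operatorname{diam}\Gamma}$. ∎

We attach each observation to the last random innovation on which it depends. For $1\le t\le n$ put
$$j(t)=\max\{j\le t:\ j\notin F,\ a_{t-j}\ne0\},\qquad J_j=\{t:j(t)=j\}.$$
We have $j(t)=t$ for $t\notin F$. In the irrational case, Lemma 3.1 with a one-point $u$ shows that more than $M$ of $a_0,\dots,a_{D-1}$ are non-zero. So in both cases $J_j\subset[j,j+D)$ and $|J_j|\le M+1$.

For $y,r\in\mathbb R^n$ and $s\in\mathbb Z$ define
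$$\mathbf a_s=(a_{t-s})_{t=1}^n,\qquad H_j(y)=\prod_{t\in J_j}(1+h(y_t))-1,$$
$$\Phi_s(r,\zeta)=E\prod_{j>s}\Big(1+\zeta H_j\Big(r+\sum_{\sigma>s}W_\sigma\mathbf a_\sigma\Big)\Big).$$
Let $\tilde\Phi_s$ be the same expression with the product restricted to $j\ge s+D$. Denote by $L_{s,k}(r)$ and $\tilde L_{s,k}(r)$ the coefficients of $\zeta^k$ in the formal power series $\log\Phi_s(r,\zeta)$ and $\log\tilde\Phi_s(r,\zeta)$.

**LEMMA 3.3.** *If $\epsilon\le1$ and $k\le m$, then*
$$|\tilde L_{s,k}(r)|\le Cn\epsilon^k\Theta_k^{2k-2},\qquad |\tilde L_{s,k}(r)-\tilde L_{s,k}(r')|\le C\epsilon^k\Theta_k^{2k-2}\langle r-r'\rangle.$$

*Proof.* Let $\kappa_\Gamma(r)$ be the joint cumulant of the variables $H_j$, $j\in\Gamma$, occurring in $\tilde\Phi_s$. Multiply out each $H_j$ and apply Lemma 3.2. This gives $|\kappa_\Gamma|\le Cw(\Gamma)\epsilon^{|\Gamma|}$, and the same bound times $\sum_{j\in\Gamma}\sum_{t\in J_j}\langle r_t-r_t'\rangle$ for $|\kappa_\Gamma(r)-\kappa_\Gamma(r')|$.

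By the moment–cumulant formula, $\tilde\Phi_s$ is the sum of $\prod_\Gamma\zeta^{|\Gamma|}\kappa_\Gamma$ over all families of disjoint sets $\Gamma$. Regard the $\kappa_\Gamma$ as indeterminates. Then $\tilde L_{s,k}$ is a linear combination of monomials $\kappa_{\Gamma_1}\cdots\kappa_{\Gamma_l}$ with $|\Gamma_1|+\dots+|\Gamma_l|=k$. Each coefficient depends only on which of these sets coincide or intersect, so the coefficients are bounded.

A coefficient vanishes unless the intersection graph of the sets is connected. Indeed, if it is disconnected, then after all other indeterminates are set to zero $\tilde\Phi_s$ factorizes, and its logarithm contains no mixed term.

A connected family whose union contains $j$ can be ordered so that $j\in\Gamma_1$ and each later set meets an earlier one. By (3.2), the sum of $w(\Gamma_1)\cdots w(\Gamma_l)$ over such families is at most $C\Theta_k^{2k-2}$. Both assertions follow on summing over the at most $n$ indices $j$ with $J_j\ne\emptyset$. ∎

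The next lemma is the main step.

**LEMMA 3.4.** *Suppose that $|1+h|\le1$ and $\alpha:=\epsilon\Theta_m^2\le1$. Then, for all $s$ and $r$, we have $|L_{s,k}(r)-\tilde L_{s,k}(r)|\le C\alpha$ for $k\le m$, and*
$$\Big|\Phi_s(r,1)-\exp\sum_{k=1}^mL_{s,k}(r)\Big|\le\exp(Cn\alpha^m)-1.\tag{3.6}$$

*Proof.* Put $\alpha_k=\alpha^{k-(k-1)/m}$. This sequence is non-increasing, and
$$\alpha^k\le\alpha_k,\qquad\alpha_k\alpha_l\le\alpha_{k+l},\qquad\alpha_{m+1}=\alpha^m.$$
Consequently, for series with constant term $1$, the property that the $k$-th coefficient is $O(\alpha_k)$ is preserved by products, inverses and logarithms.

We shall use the following observation twice. Let $\Delta(\zeta)=\sum_{k\ge1}\Delta_k\zeta^k$ be a random polynomial with $|\Delta_k|\le C\alpha_k\Psi$ and $\|\Psi\|_m\le C$. Let $|H|\le2$ and $E|H|\le C\alpha$. The coefficient of $\zeta^k$ in $\Delta^l$ is $O(\alpha^{k-(k-l)/m}\Psi^l)$. Hölder's inequality gives $E|H|\Psi^l\le C\alpha^{1-l/m}$ for $l\le m$. Hence
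$$[\zeta^k]\,E\Delta^l=O(\alpha_kE\Psi^l)\quad(1\le l\le m),\qquad [\zeta^k]\,E\,\zeta H\Delta^l=O(\alpha_k)\quad(0\le l\le m).\tag{3.7}$$
We may take $H=H_j(y+W_j\mathbf a_j)$ with $y$ independent of $W_j$. Indeed, $|H_j(y)|\le\sum_{t\in J_j}|h(y_t)|$, the density of $\xi$ is bounded, and for $t\in J_j$ the number $a_{t-j}$ is one of finitely many non-zero values.

*Step 1.* Let $\iota_s=1$ for $-2D<s\le n$, and $\iota_s=0$ otherwise. We prove by induction on $k\le m$ that
$$|L_{s,k}(r)-\tilde L_{s,k}(r)|\le C\alpha_k\iota_s.\tag{3.8}$$
By Lemma 3.3, (3.8) implies
$$|L_{s,k}(r)-L_{s,k}(r')|\le C\alpha_k\big(\iota_s+\Theta_m^{-1}\langle r-r'\rangle\big).\tag{3.9}$$

If $\iota_s=0$, then $\Phi_s=\tilde\Phi_s$. In general, the factor containing $H_j$ does not depend on $W_\sigma$ for $\sigma>j$. Inserting the missing factors one at a time gives the identity of formal series
$$\frac{\Phi_s(r,\zeta)}{\tilde\Phi_s(r,\zeta)}=\prod_{s<j<s+D}\Big(1+\frac{E\,\zeta H_j(y^{(j)})\exp\Delta^{(j)}}{E\exp\Delta^{(j)}}\Big),$$
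where
$$y^{(j)}=r+\sum_{s<\sigma\le j}W_\sigma\mathbf a_\sigma,\qquad\Delta^{(j)}=\log\Phi_j(y^{(j)},\zeta)-\log\Phi_j(r,\zeta).$$
Up to degree $k$, the right-hand side involves only coefficients of $\Delta^{(j)}$ of degree less than $k$. By the induction hypothesis and (3.9), these satisfy the assumptions of (3.7) with $\Psi=1+\Theta_m^{-1}\sum_{s<\sigma\le j}\psi_*(W_\sigma)$. This proves (3.8).

*Step 2.* With $y=r+W_s\mathbf a_s$ we have
$$\Phi_{s-1}(r,\zeta)=E\,(1+\zeta H_s(y))\,\Phi_s(y,\zeta).\tag{3.10}$$
Put
$$\Lambda_s=\sum_{k\le m}L_{s,k},\qquad\delta_s=\sup_r|\Phi_s(r,1)-e^{\Lambda_s(r)}|.$$
Then $\delta_s=0$ for $s\ge n$. Also $|e^{\Lambda_s}|\le1+\delta_s$, because $|\Phi_s(r,1)|\le1$.

Let $\Psi_s=\iota_s+\Theta_m^{-1}\langle W_s\mathbf a_s\rangle$ and $\tau_s=E(\Psi_s+\Psi_s^m)$. Since $\langle z\mathbf a_s\rangle\le\psi_*(z)$ and $\sum_s\langle z\mathbf a_s\rangle=n\psi_*(z)$,
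$$\tau_s\le C,\qquad\sum_s\tau_s\le Cn.\tag{3.11}$$

Define
$$\Delta(\zeta)=\sum_{k\le m}\zeta^k\big(L_{s,k}(y)-L_{s,k}(r)\big),\qquad \Omega(\zeta)=\sum_{k\le m}\zeta^k\big(L_{s-1,k}(r)-L_{s,k}(r)\big),$$
$$\Pi(\zeta)=E\,(1+\zeta H_s(y))\sum_{l=0}^m\frac{\Delta(\zeta)^l}{l!}.$$
By (3.9), $|\Delta(1)|\le C\alpha\Psi_s$. On the segment from $\Lambda_s(r)$ to $\Lambda_s(y)$ the exponential is bounded by $1+\delta_s$. Taylor's formula therefore gives
$$\big|E(1+H_s(y))e^{\Lambda_s(y)}-e^{\Lambda_s(r)}\Pi(1)\big|\le C(1+\delta_s)\alpha^m\tau_s.\tag{3.12}$$

By (3.7), the $k$-th coefficient of the polynomial $\Pi$ is $O(\alpha_k\tau_s)$ for $k\ge1$. Here we use that $H_s=0$ unless $\iota_s=1$, in which case $\tau_s\ge1$. By (3.10), $\Pi(\zeta)$ and $e^{\Omega(\zeta)}$ agree up to degree $m$. So the $k$-th coefficient of $\Omega$ is $O(\alpha_k\tau_s)$ as well. Thus $\Pi(1)$ and $e^{\Omega(1)}$ both differ by $O(\alpha_{m+1}\tau_s)=O(\alpha^m\tau_s)$ from the sum of their common coefficients of degree at most $m$.

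Since $\Lambda_{s-1}(r)=\Lambda_s(r)+\Omega(1)$, formulas (3.10) and (3.12) yield
$$1+\delta_{s-1}\le(1+\delta_s)(1+C\alpha^m\tau_s).$$
Now (3.6) follows from (3.11). ∎

We return to the estimator. Put $\eta=\max(b,1/N)$ and
$$G(y)=\big(K((x_\nu-y)/b)\big)_{\nu\le d},\qquad S_n=\sum_{t=1}^nG(X_t),\qquad h_\lambda=e^{\mathrm i\lambda\cdot G}-1.$$
Then $T_n=(S_n-ES_n)/\sqrt N$. For measures, $\|\cdot\|$ denotes the total variation norm. Lemmas 3.5 and 3.6 are stated under the assumptions of Theorem 2.1.

**LEMMA 3.5.** *The assertions of Theorem 2.1 on $\Sigma_n$ and $\kappa_k$ hold. Moreover, there is a signed measure $Q^*$ of total mass one such that $\|Q^*-Q_{n,q}\|=O(N^{-(q-1)/2})$ and*
$$|Ee^{\mathrm i\theta\cdot T_n}-\hat Q^*(\theta)|\le C\big(b^{q-1}N^{1-q/2}|\theta|^q+N^{-q/2}\big),\qquad|\theta|\le\eta^{-1/8}.\tag{3.13}$$
*The density of $Q^*$ is that of $\mathcal N(0,\Sigma_n)$ times a polynomial with bounded degree and bounded coefficients.*

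*Proof.* Use the scheme $W_s=Z_s$, with $m=q$ and $M=0$. Let $L_k(\lambda)$ be the coefficient of $\zeta^k$ in $\log E\prod_t(1+\zeta h_\lambda(X_t))$. Then $\Lambda=L_1+\dots+L_q$ is an entire function of $\lambda$.

For $s\le-D$ and $r=\sum_{\sigma\le s}Z_\sigma\mathbf a_\sigma$,
$$\Phi_s(r,\zeta)=\tilde\Phi_s(r,\zeta)=E\Big[\prod_t(1+\zeta h_\lambda(X_t))\,\Big|\,\mathcal F_s\Big].$$
As $s\to-\infty$, the coefficients of this polynomial converge a.s. to their means. For complex $|\lambda|\le1$ we have $\|h_\lambda\|_1\le Cb|\lambda|$. Lemmas 3.3 and 3.4 therefore give
$$\Lambda(\lambda)=nEh_\lambda(X_1)+O(nb^2)=O(N),\qquad\lambda\in\mathbb C^d,\ |\lambda|\le1,\tag{3.14}$$
$$|Ee^{\mathrm i\lambda\cdot S_n}-e^{\Lambda(\lambda)}|\le\exp\big(Cn(b|\lambda|)^q\big)-1,\qquad\lambda\in\mathbb R^d,\ |\lambda|\le1.\tag{3.15}$$

Write $\Lambda=N\sum_{k\ge1}P_k$, with $P_k$ homogeneous of degree $k$. By (3.14) and Cauchy's inequalities, $|P_k(\theta)|\le C|\theta|^k$ with $C$ independent of $k$. For fixed $n$ we have $\|h_\lambda\|_\infty=O(|\lambda|)$, so
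$$\log Ee^{\mathrm i\lambda\cdot S_n}=\Lambda(\lambda)+O(|\lambda|^{q+1})\qquad(\lambda\to0).$$
Hence $\mathrm i^k\kappa_k(\theta)/k!=N^{1-k/2}P_k(\theta)$ for $2\le k\le q$, which proves the bound on the cumulants.

The quadratic terms in (3.14) give $\Sigma_n=b^{-1}EG(X_1)G(X_1)^{\mathsf T}+O(b)$. The diagonal entries converge to those of $\Sigma$, because $f$ is bounded and continuous. The other entries tend to zero, because $\int K(v)K(v+y)\,dv\to0$ as $|y|\to\infty$.

Finally, $z\mapsto\exp\sum_{k\ge3}z^{k-2}P_k(\theta)$ is analytic and uniformly bounded for $|z|\le2(1+|\theta|)^{-3}$. Define $\hat Q^*(\theta)$ as $e^{-\kappa_2(\theta)/2}$ times the Taylor polynomial of degree $q-1$ of this function, evaluated at $z=N^{-1/2}$. It differs from $\hat Q_{n,q}$ only by the term of degree $q-1$. For $|\theta|\le N^{1/8}$, the Taylor remainder times the Gaussian factor is at most
$$CN^{-q/2}(1+|\theta|)^{3q}e^{-c|\theta|^2}\le CN^{-q/2}.$$
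Combine this with (3.15) at $\lambda=\theta/\sqrt N$, where $n(b|\lambda|)^q=b^{q-1}N^{1-q/2}|\theta|^q\le1$. This gives (3.13). ∎

**LEMMA 3.6.** *Let $B,B_1\ge1$. Put $U=\eta^{-B}$ if* (B.3) *holds, and $U=\min(\eta^{-B},\sqrt N/\|K\|_\infty)$ otherwise. On an extension of the probability space there is an event $\mathcal E$ with $P(\mathcal E^c)=O(n^{-q/2})$ such that, for all $|\theta|\le U$,*
$$|E(e^{\mathrm i\theta\cdot T_n}\mid\mathcal E)|\le Cn^{-B_1}+C\exp\big(-c\min(N,|\theta|^2)\big).$$

*Proof. Step 1: the kernel.* Let $\lambda=\theta/\sqrt N$, $h=h_\lambda$ and $\epsilon=\|h\|_1$. Then $|\lambda|\le b^{-B}$ and $\epsilon\le Cb|\lambda|$. Under (B.3) we also have
$$\epsilon\le Cb\Big(b^{-1/4}+|\lambda|\int_{|v|>b^{-1/4}}K\Big)\le Cb^{3/4}.$$
Without (B.3), $\lambda$ is bounded. In both cases, with $c_1=3/(16B)$,
$$\epsilon\le Cb^{3/4}\min(1,|\lambda|),\qquad\epsilon\le Cn^{-c_1}.\tag{3.16}$$
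The second bound follows from the first if $b\le n^{-1/(4B)}$. Otherwise $|\theta|\le n^{1/4}$, and $\epsilon\le Cb|\lambda|\le Cn^{-1/4}$.

Take $v_0$ from (B.3) if that condition holds, and otherwise any $v_0$ with $\int_{-v_0}^{v_0}K^2>0$. Choose $\nu$ with $|\lambda_\nu|$ maximal. We claim that
$$\int_{-v_0}^{v_0}|h(x_\nu-bv)|^2dv\ge c\min(1,|\lambda|^2).\tag{3.17}$$
First replace $h(x_\nu-bv)$ by $e^{\mathrm i\lambda_\nu K(v)}-1$. The bound is then clear for $|\lambda_\nu|\le1/\|K\|_\infty$. Under (B.3) it holds for all $\lambda_\nu$: the integral is continuous in $\lambda_\nu$, and a non-zero root would make all its integer multiples roots, contrary to (B.3).

The replacement changes the function, in $L^2[-v_0,v_0]$, by at most $C|\lambda|(\int_{|v|>c/b}K)^{1/2}$. In either case this is $o(\min(1,|\lambda|))$, uniformly in $\theta$. So (3.17) holds.

*Step 2: conditioning.* Choose $m\ge2$ with $3c_1m/4\ge B_1+1$.

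In the irrational case put $V=n^{c_1/8}$, and choose $M$ with $nV^{-\beta(M+1)}\le n^{-q}$. Given the innovations, put each $s\in[1,n]$ into $F$ independently, with probability $1-\chi(Z_s/V)$. The events $\{s\in F\}$ are independent and have probability at most $CV^{-\beta}$. In the rational case let $F=\emptyset$, $M=0$ and $V=\infty$.

Let $\mathcal H$ be generated by $F$ and by the $Z_s$ with $s\in F$ or $s\le0$. Given $\mathcal H$, the remaining innovations in $[1,n]$ are independent copies of $\xi$. We have $\Theta_2\le C$ and $\Theta_m\le Cn^{c_1/8}$. By (3.16),
$$\alpha=\epsilon\Theta_m^2\le1,\qquad n\alpha^m\le Cn^{-B_1},\qquad\epsilon^k\Theta_k^{2k-2}\le C\epsilon^2\quad(2\le k\le m).\tag{3.18}$$

Let $f_*=\min_\nu f(x_\nu)$ and $I_0=\{D,\dots,n\}\setminus F$. For $t\in I_0$ let $p_t$ be the density of $X_t$ given $\mathcal H$. These densities are uniformly Hölder. Fix $\delta>0$ such that $f$ and all the $p_t$ oscillate by at most $f_*/8$ on intervals of length $2\delta$. Let $g_\nu$ be a Lipschitz probability density supported in $[x_\nu-\delta,x_\nu+\delta]$. Define $\mathcal E\in\mathcal H$ by three conditions:

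(a) $F$ has at most $M$ points among any $D$ consecutive integers;

(b) $(|F|+D)\max_\nu\|g_\nu\|_\infty\le nf_*/8$;

(c) $\sum_{t=1}^nE(g_\nu(X_t)\mid\mathcal H)\ge3nf_*/4$ for every $\nu$.

Condition (a) fails with probability $O(n^{-q})$ by the choice of $M$. So does (b), by Hoeffding's inequality.

For (c), put $\psi_s=\sum_{t=1}^n\min(1,|a_{t-s}Z_s|)$. The martingale differences of $\sum_tg_\nu(X_t)$ along $(\mathcal F_s)$ are bounded by $C(\psi_s+E\psi_s)$. The variable $\psi_s$ is independent of $\mathcal F_{s-1}$, and $\sum_sE\psi_s^k\le nE\psi(Z)^k$ for $k=2,q$. Rosenthal's inequality for martingales [8, Theorem 2.12] gives
$$E\Big|\sum_t\big(g_\nu(X_t)-Eg_\nu(X_t)\big)\Big|^q\le C\Big(\sum_sE\psi_s^2\Big)^{q/2}+C\sum_sE\psi_s^q\le Cn^{q/2}.$$
Since $Eg_\nu(X_t)\ge7f_*/8$, the inequalities of Jensen and Markov show that (c) fails with probability $O(n^{-q/2})$.

On $\mathcal E$ we have $\sum_{t\in I_0}\int g_\nu p_t\ge5nf_*/8$. Hence
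$$\sum_{t\in I_0}p_t(y)\ge nf_*/2\qquad\text{for }|y-x_\nu|\le\delta.\tag{3.19}$$

*Step 3: the estimate.* On $\mathcal E$ we are conditionally in a scheme, with an $\mathcal H$-measurable shift $r$. The factors $1+h(X_t)$ with $j(t)\le0$ are $\mathcal H$-measurable and have modulus one. Therefore
$$|E(e^{\mathrm i\theta\cdot T_n}\mid\mathcal H)|=|\Phi_0(r,1)|.$$
By Lemmas 3.3 and 3.4 and by (3.18), this is at most
$$Cn^{-B_1}+C\exp\big(\operatorname{Re}\tilde L_{0,1}(r)+Cn\epsilon^2\big).$$

Now $\tilde L_{0,1}=\sum_{j\ge D}EH_j$. By Lemma 3.2, the products of two or more values of $h$ contribute $O(n\epsilon^2)$ to this sum. Since $\operatorname{Re}h=-|h|^2/2$, formulas (3.17) and (3.19) give
$$\operatorname{Re}\tilde L_{0,1}(r)\le-\tfrac12\sum_{t\in I_0}\int|h|^2p_t+Cn\epsilon^2\le-cN\min(1,|\lambda|^2)+Cn\epsilon^2.$$
By (3.16), $n\epsilon^2\le Cb^{1/2}N\min(1,|\lambda|^2)$, so the terms $Cn\epsilon^2$ are absorbed. Averaging over $\mathcal E$ completes the proof. ∎

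**Proof of Theorem 2.1.** By Lemma 3.5, only (2.1) remains to be proved. We may assume $B\ge q$ and $\gamma\le1$. Take $U$ and $\mathcal E$ from Lemma 3.6 with $B_1=(d+1)(B+1)$. Let $P'$ be the law of $T_n$ given $\mathcal E$. It is within $O(n^{-q/2})$ of the law of $T_n$ in total variation.

Fix a random vector $Y$ with all moments finite whose characteristic function vanishes outside the unit ball. Let $\mathsf K$ be the law of $Y/U$, and put $\mu=(P'-Q^*)*\mathsf K$. The smoothing inequality [1, Section 11] states that, if $\mathsf K$ gives mass at least $3/4$ to the ball of radius $\varepsilon$ about the origin, then
$$\sup_A|P'(A)-Q^*(A)|\le2\|\mu\|+2\sup_A|Q^*|\big((\partial A)^{2\varepsilon}\big).$$
Here $A$ runs over convex Borel sets, and $(\partial A)^{2\varepsilon}$ is the $2\varepsilon$-neighbourhood of the boundary. We can take $\varepsilon=C/U$. The measure $|Q^*|$ is dominated by a multiple of a fixed Gaussian law, so the last supremum is $O(1/U)$ by [1, Corollary 3.2]. Consequently
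$$\rho_{n,q}\le2\|\mu\|+C\big(U^{-1}+N^{-(q-1)/2}\big).\tag{3.20}$$

Define $R$ by $R^{2d+q}=\eta^{-\gamma/8}$. The measure $\mu$ has total mass zero, so $\|\mu\|$ is twice the mass of its negative part. That part is at most $|Q^*|*\mathsf K$, whose moments of every order are bounded. Its mass outside the ball of radius $R$ is therefore $O(\eta^B)$. Inside the ball we use Fourier inversion, and obtain
$$\|\mu\|\le CR^d\int_{|\theta|\le U}|\hat P'(\theta)-\hat Q^*(\theta)|\,d\theta+C\eta^B.$$

By (3.13), the region $|\theta|\le R$ contributes at most
$$CR^{2d+q}\big(b^{q-1}N^{1-q/2}+N^{-q/2}\big)\le C\big(b^{q-1-\gamma}N^{1-q/2}+N^{-(q-1)/2}\big).$$
By Lemma 3.6 and the Gaussian decay of $\hat Q^*$, the region $R<|\theta|\le U$ contributes at most
$$CR^dU^d\big(n^{-B_1}+e^{-cR^2}\big)=O(\eta^B),$$
because $n\ge N\ge1/\eta\ge R^2$.

Finally, $\eta^B\le b^B+N^{-q}$. We have $U^{-1}=\eta^B$ under (B.3), and $U^{-1}\le\eta^B+CN^{-1/2}$ without it, which suffices for $q=2$. Now (3.20) gives (2.1). ∎

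**COROLLARY 3.7.** *Suppose that $Z$ has a Lipschitz density and that, for some $\tau>0$,*
$$E|Z|^\tau<\infty,\qquad\sum_l|a_l|^{\min(1,\tau/q)}<\infty.$$
*Then* (B.1) *and* (B.2) *hold. If moreover* (B.3) *holds, all $f(x_\nu)>0$, and $b=O(n^{-c})$ for some $c>0$, then $\rho_{n,q}=o(N^{-(q-2)/2})$.*

*Proof.* With $\omega=\min(1,\tau/q)$ we have $\psi(z)\le|z|^\omega\sum|a_l|^\omega$, which gives (B.2). By (3.1) and the Lipschitz condition, $\|p(\cdot+y)-p\|_2^2\le C|y|^{1+c_2}$ for $|y|\le1$ and some $c_2>0$. Plancherel's theorem and the Cauchy–Schwarz inequality then give $\int_{2^k\le|u|\le2^{k+1}}|\phi|\le C2^{-c_2k/2}$. So (B.1) holds for small $\beta$, and Theorem 2.1 applies. ∎

**Remark.** The choice $\tau=q=2$ gives $T_n\Rightarrow\mathcal N(0,\Sigma)$ for every bounded kernel, whenever $\sum|a_l|<\infty$ and $Z$ has finite variance and a Lipschitz density. Points with $f(x_\nu)=0$ may be included, since the proof of $\Sigma_n\to\Sigma$ did not use positivity. The condition $\int|u\phi(u)|\,du<\infty$ implies a Lipschitz density, so this recovers the limit theorems of [14] and [15].

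If $EZ^2<\infty$ and $|a_l|=O(l^{-a})$, then (B.2) holds for all $2\le q<2a$. Thus the range $a>2$ of [15] already allows two Edgeworth corrections. If $Z$ has all moments, then $\sum|a_l|<\infty$ allows every $q$.

**PROPOSITION 3.8.** *Let $\tau>2$ and $a_l=(l+1)^{-2}$. Let $Z$ have Student's distribution with $\tau/2$ degrees of freedom. Take the Gaussian kernel, $d=1$, $x_1=0$ and $b=n^{-\omega}$ with $0<\omega<1$. Then* (B.1) *and* (B.3) *hold, and $\psi(Z)$ has finite moments exactly of the orders below $\tau$. For every $q\ge2$ and $\gamma>0$, and all large $n$,*
$$\rho_{n,q}\ge b^{\,\tau-1+\gamma}N^{-(\tau-2)/2}.$$

*Proof.* Conditions (B.1) and (B.3) are clear. The claim on moments follows from $\psi(z)\asymp|z|^{1/2}$ for $|z|\ge1$.

Take $\gamma_1>0$ small and put $\ell=\lceil n^{\gamma_1}\sqrt{n/b}\rceil$, so that $\ell\le n/2$. The law of $X_t$ is a mixture of centred normal laws. So the function $\bar f(y)=\int K(v)f(y-bv)\,dv$ is even and largest at $0$. There is $C_1$ such that $\bar f(y)\le\bar f(0)-f(0)/2$ for $|y|\ge C_1$ and large $n$.

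Fix $1\le s\le n/2$ and condition on $Z_s=z>C_1\ell^2$. The densities of $X_t-a_{t-s}Z_s$ are uniformly Lipschitz, so they differ from $f$ by at most $Ca_{t-s}$. Also $a_{t-s}z\ge C_1$ for $0\le t-s<\ell$. Hence, for some $c_3>0$,
$$E(T_n\mid Z_s=z)\le\frac b{\sqrt N}\Big(C-\frac{\ell f(0)}2\Big)\le-2c_3n^{\gamma_1}.$$
Lemma 3.2 with $F=\{s\}$, $V=\infty$, $m=2$ and $M=1$ shows that $\operatorname{Var}(T_n\mid Z_s=z)\le C$. By Chebyshev's inequality, $P(T_n\le-c_3n^{\gamma_1}\mid Z_s=z)\ge1/2$.

The events $\{Z_s>C_1\ell^2\}$ are independent and have probability of order $\ell^{-\tau}=o(1/n)$. Bonferroni's inequality gives
$$P(T_n\le-c_3n^{\gamma_1})\ge cn\ell^{-\tau}\ge cn^{-\tau\gamma_1}b^{\tau-1}N^{1-\tau/2}.$$

On the other hand, $\Sigma_n\to\Sigma$ by Theorem 2.1 with $q=2$. The cumulants of $T_n$ grow at most polynomially, since $|T_n|\le Cn$. Thus $Q_{n,q}((-\infty,-c_3n^{\gamma_1}])$ tends to zero faster than every power of $n$. It remains to take $\tau\gamma_1<\omega\gamma$. ∎

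Taking $\tau$ slightly above $q$ shows that the middle term of (2.1) cannot be reduced by a fixed power of $n$. For $q\ge3$, taking $\tau$ slightly below $q$ and $\omega$ small shows that even $\rho_{n,q}=O(N^{-(q-2)/2})$ can fail if the exponent in (B.2) is lowered.
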